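\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\grad}{\mathrm{grad}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Convergence of the Alternating Manifold Proximal Gradient Method via One Supporting Hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating manifold proximal gradient method (AManPG) of Huang, Ma and Lai is an algorithm for robust low-rank matrix completion. Their main theorem says that its limit points are stationary and that it reaches an $\epsilon$-stationary point within $\lceil 2L(F(U^0,S^0)-F^*)/\epsilon^2\rceil$ iterations. We give a short, self-contained proof with the same assumptions and the same constant. Once the nonsmooth term is replaced by a supporting affine function at the new iterate, an iteration consists of two ordinary gradient steps. The supporting inequality at the old iterate yields the complexity bound, and its limit is the stationarity condition for the sparse variable. The ingredients are classical. The proof needs no strong convexity inequality, subdifferential calculus or continuity of proximal maps.
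\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovering} a low-rank matrix from some of its entries, a few of which are grossly wrong, is the task of robust matrix completion (RMC). Convex models for it have strong recovery guarantees \cite{CLMW}, but they are expensive to solve at large scale. Factorized models, in which the column space is a point of a Grassmann manifold, have cheaper iterations \cite{BA,HML}.

Huang, Ma and Lai \cite{HML} solve such a model by AManPG, which takes a proximal gradient step in the sparse variable and then a Riemannian gradient step in the subspace. Their main result \cite[Theorem V.8]{HML} consists of an explicit $O(\epsilon^{-2})$ iteration bound and the stationarity of all limit points.

In this paper we derive both conclusions from one inequality for the nonsmooth term. The proof starts from the definition of the iterates and uses only the definition of convexity, continuity and the fundamental theorem of calculus. All citations are for credit and comparison.

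Section \ref{sec:formulation} reviews earlier proofs and says what is saved here. Section \ref{sec:alg} recalls the algorithm, Section \ref{sec:conv} states the inequality and the theorem, and Section \ref{sec:conclusion} concludes. The two appendices contain the whole proof.

\section{Problem Formulation}\label{sec:formulation}

We first describe the existing arguments and then fix the setting.

\subsection{Related Work}

AManPG descends from the manifold proximal gradient method of Chen et al.\ \cite{CMSZ} and its alternating version \cite{CMXZ}. The analysis in \cite{HML} has one lemma for each variable. The first introduces the objective of the proximal subproblem, applies the strong convexity inequality to it, and compares it with the true objective through the descent lemma. The second combines the pullback condition of Boumal, Absil and Cartis \cite{BAC} with optimality conditions quoted from \cite{YZS}. Stationarity of limit points is then inferred from the vanishing of the steps, without further details.

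The shortest alternative we know is assembled from the Euclidean theory. Ghadimi, Lan and Zhang \cite[Lemma 1 and Theorem 1]{GLZ} obtain a subgradient from the subdifferential optimality condition of the subproblem. They deduce a bound for the projected gradient and substitute it into the descent lemma. This argument is the closest to ours, and together with the gradient step analysis of \cite{BAC} it gives the complexity bound. For limit points, the textbook proof \cite[Ch.~10]{Beck} shows that the gradient mapping is continuous, using nonexpansiveness of the proximal map, and identifies its zeros. One may instead pass to the limit in the optimality condition of the subproblem, as in \cite{BST,Pauwels}, and we follow that idea.

More general block methods on manifolds have also been analyzed. Peng and Vidal \cite{PV} treat differentiable objectives. Li et al.\ \cite[Theorem 3.1]{LBNL} allow a convex nonsmooth term, but they assume compact sublevel sets and state their limit point result for the case where that term is zero.

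\subsection{Our setting and contributions}

Let $\M=\Gr(m,r)$ be the Grassmann manifold of $r$-dimensional subspaces of $\R^m$. As in \cite[Section V]{HML}, the problem is
\begin{equation}\label{problem}
\min_{U\in\M,\ S\in\R^{m\times n}} F(U,S)=f(U,S)+h(S),
\end{equation}
with $f$ smooth and $h:\R^{m\times n}\to\R$ convex, hence continuous. For us it is enough that $f$ be continuously differentiable. In the RMC model, $h(S)=\gamma\norm{\cP_\Omega(S)}_1$ and $f(U,S)$ is the minimum over $V\in\R^{r\times n}$ of
\[
\tfrac12\norm{\cP_\Omega(UV-M+S)}^2+\tfrac{\lambda^2}{2}\norm{\cP_{\bar\Omega}(UV)}^2 .
\]
Here $M$ is the data, $\gamma,\lambda>0$, the projections $\cP_\Omega$ and $\cP_{\bar\Omega}$ keep the observed and the unobserved entries, and $\norm{\cdot}$ is the Frobenius norm. We treat the general problem \eqref{problem}.

Compared with \cite{HML}, our proof drops the strong convexity inequality, the comparison between the subproblem objective and $F$, and the quoted optimality conditions. It also supplies the limit argument. Compared with the route through \cite{GLZ,Beck}, it drops the subdifferential sum rule, the gradient mapping and all properties of the proximal map. Proving the descent lemma and substituting into it become a single integration.

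None of the individual devices is new. That a proximal step is a subgradient step, with the subgradient taken at the end point, is well known \cite[Proposition 2.1]{Bertsekas}. Our proof of Lemma \ref{lem} is the classical derivation of a variational inequality \cite[Ch.~II]{ET}. The integration is the one behind the descent lemma \cite[Lemma 1.2.3]{Nesterov}, and the estimate for the $U$ step is that of \cite{BAC,HML}. We also keep the usual plan of summing the decreases. Our contribution is to arrange these so that no auxiliary result remains to be proved. If the textbook results are granted for free, the saving in length over the assembled Euclidean route is small.

\section{The AManPG Algorithm}\label{sec:alg}

Write $\T_U\M$ for the tangent space at $U$ and $\Retr_U:\T_U\M\to\M$ for a retraction. The Riemannian gradient $\grad_Uf$ is the tangent vector with $\ip{\grad_Uf}{D}=\ip{\nabla_Uf}{D}$ for all tangent $D$. Given step sizes $t_S,t_U,\alpha,\beta>0$, iteration $k\ge0$ computes
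\begin{subequations}\label{alg}
\begin{align}
\Delta S^k&=\argmin_{D\in\R^{m\times n}}\Big\{\ip{\nabla_Sf(U^k,S^k)}{D}\notag\\
&\hspace{19mm}+\tfrac1{2t_S}\norm{D}^2+h(S^k+D)\Big\},\label{dS}\\
S^{k+1}&=S^k+\alpha\Delta S^k,\\
\Delta U^k&=\argmin_{D\in\T_{U^k}\M}\Big\{\ip{\nabla_Uf(U^k,S^{k+1})}{D}\notag\\
&\hspace{19mm}+\tfrac1{2t_U}\norm{D}^2\Big\},\label{dU}\\
U^{k+1}&=\Retr_{U^k}(\beta\Delta U^k).
\end{align}
\end{subequations}
The last update is printed in \cite{HML} with the argument $U^k+\beta\Delta U^k$. We write the tangent vector, as the definition of retraction and the proofs in \cite{HML} do. Completing the square in \eqref{dU} gives
\begin{equation}\label{gradU}
\grad_Uf(U^k,S^{k+1})=-\Delta U^k/t_U .
\end{equation}

\section{Convergence Analysis for AManPG}\label{sec:conv}

The following assumptions and definitions are those of \cite{HML}. The constants $L_S$ and $L_U$ are positive, since their reciprocals serve as step sizes, and $L:=\min\{L_S,L_U\}$.

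\begin{assumption}[Lower bound]\label{A1}
For some $F^*\in\R$, we have $F\ge F^*$ on $\M\times\R^{m\times n}$.
\end{assumption}

\begin{assumption}[Lipschitz gradient in $S$]\label{A2}
For every $U\in\M$, the map $S\mapsto\nabla_Sf(U,S)$ is $L_S$-Lipschitz.
\end{assumption}

\begin{assumption}[Pullback bound in $U$]\label{A3}
For every $k\ge0$ and $D\in\T_{U^k}\M$,
\begin{multline*}
\big|f(\Retr_{U^k}(D),S^{k+1})-f(U^k,S^{k+1})\\
-\ip{\grad_Uf(U^k,S^{k+1})}{D}\big|\le\tfrac{L_U}{2}\norm{D}^2 .
\end{multline*}
\end{assumption}

\begin{definition}[Stationary point]
The pair $(\bar U,\bar S)$ is stationary for \eqref{problem} if $\grad_Uf(\bar U,\bar S)=0$ and $-\nabla_Sf(\bar U,\bar S)\in\partial h(\bar S)$. The latter means that, for all $S$,
\begin{equation}\label{stat}
h(S)\ge h(\bar S)-\ip{\nabla_Sf(\bar U,\bar S)}{S-\bar S}.
\end{equation}
\end{definition}

\begin{definition}[$\epsilon$-stationary point]
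The iterate $(U^k,S^k)$ is $\epsilon$-stationary if $\norm{\Delta S^k}^2+\norm{\Delta U^k}^2\le\epsilon^2/L^2$.
\end{definition}

The proximal subproblem enters the proof only through the next inequality.

\begin{lemma}\label{lem}
Let $t_S=1/L_S$ and $\alpha=1$, and put
\[
Z^k:=-\nabla_Sf(U^k,S^k)-L_S\Delta S^k .
\]
Then, for all $S\in\R^{m\times n}$,
\begin{equation}\label{support}
h(S)\ge h(S^{k+1})+\ip{Z^k}{S-S^{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
This is shown in Appendix \ref{app:lem}.
\end{proof}

The lemma explains why the method descends. Replace $h$ in $F$ by the right side of \eqref{support}. The resulting smooth function lies below $F$ and equals $F$ when $S=S^{k+1}$, so $F$ falls at least as much as it does during iteration $k$. Its $S$-gradient at $(U^k,S^k)$ is $-L_S\Delta S^k$, so for this function both updates are ordinary gradient steps. This leads to the main result.

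\begin{theorem}[{\cite[Theorem V.8]{HML}}]\label{thm}
Under Assumptions \ref{A1}--\ref{A3}, run \eqref{alg} with $t_S=1/L_S$, $t_U=1/L_U$ and $\alpha=\beta=1$. Then all limit points of $\{(U^k,S^k)\}$ are stationary for \eqref{problem}. For each $\epsilon>0$, an $\epsilon$-stationary point is found within
\[
K:=\big\lceil 2L\,(F(U^0,S^0)-F^*)/\epsilon^2\big\rceil
\]
iterations.
\end{theorem}

\begin{proof}
This is shown in Appendix \ref{app:thm}.
\end{proof}

\begin{remark}
The proof shows that $K$ bounds the total number of iterates that are not $\epsilon$-stationary. It uses only the upper bound in Assumption \ref{A3}, and only at $D=\Delta U^k$. Nothing in it is specific to the Grassmann manifold.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the convergence theorem for AManPG, with its original hypotheses and constant, from the supporting inequality \eqref{support}. At $S=S^k$ this inequality reduces the complexity bound to the estimate for a smooth gradient step. Along a convergent subsequence it becomes the stationarity condition \eqref{stat}.

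\appendices

\section{Proof of Lemma \ref{lem}}\label{app:lem}

\begin{proof}
Let $E=S-S^{k+1}$ and $0<t\le1$. Comparing the minimizer $\Delta S^k$ of \eqref{dS} with $\Delta S^k+tE$, and then using the convexity of $h$, gives
\begin{align*}
t\ip{Z^k}{E}-\tfrac{L_S}{2}t^2\norm{E}^2
&\le h(S^{k+1}+tE)-h(S^{k+1})\\
&\le t\,\big(h(S)-h(S^{k+1})\big).
\end{align*}
Divide by $t$ and let $t\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}

\begin{proof}
By \eqref{support} at $S=S^k$, and then by the definition of $Z^k$ and Assumption \ref{A2},
\begin{align*}
&F(U^k,S^{k+1})-F(U^k,S^k)\\
&\quad\le\int_0^1\ip{\nabla_Sf(U^k,S^k+t\Delta S^k)+Z^k}{\Delta S^k}\,dt\\
&\quad\le\int_0^1(t-1)L_S\norm{\Delta S^k}^2\,dt=-\tfrac{L_S}{2}\norm{\Delta S^k}^2 .
\end{align*}
By \eqref{gradU} and Assumption \ref{A3} at $D=\Delta U^k$,
\[
F(U^{k+1},S^{k+1})-F(U^k,S^{k+1})\le-\tfrac{L_U}{2}\norm{\Delta U^k}^2 .
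\]
Adding these inequalities over $k$ and using $F\ge F^*$, we get
\begin{equation}\label{sum}
\sum_{k\ge0}\big(\norm{\Delta S^k}^2+\norm{\Delta U^k}^2\big)\le\frac{2(F(U^0,S^0)-F^*)}{L}.
\end{equation}

The right side is at most $K\epsilon^2/L^2$. So if $K\ge1$, one of the first $K$ terms is at most $\epsilon^2/L^2$, which is the complexity bound. If $K=0$, all terms vanish and $(U^0,S^0)$ is already $\epsilon$-stationary.

Now let $(U^k,S^k)\to(\bar U,\bar S)$ along a subsequence. The steps tend to zero by \eqref{sum}, and the gradients of $f$ are continuous. Hence $S^{k+1}\to\bar S$ and $Z^k\to-\nabla_Sf(\bar U,\bar S)$ along that subsequence. In the limit, \eqref{gradU} becomes $\grad_Uf(\bar U,\bar S)=0$ and, since $h$ is continuous, \eqref{support} becomes \eqref{stat}.
\end{proof}

\begin{thebibliography}{16}

\bibitem{CLMW} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.

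\bibitem{BA} N.~Boumal and P.-A. Absil, ``Low-rank matrix completion via preconditioned optimization on the Grassmann manifold,'' \emph{Linear Algebra Appl.}, vol.~475, pp.~200--239, 2015.

\bibitem{HML} M.~Huang, S.~Ma, and L.~Lai, ``Robust low-rank matrix completion via an alternating manifold proximal gradient continuation method,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021. Our references are to the version arXiv:2008.07740.

\bibitem{CMSZ} S.~Chen, S.~Ma, A.~M.-C. So, and T.~Zhang, ``Proximal gradient method for nonsmooth optimization over the Stiefel manifold,'' \emph{SIAM J. Optim.}, vol.~30, no.~1, pp.~210--239, 2020.

\bibitem{CMXZ} S.~Chen, S.~Ma, L.~Xue, and H.~Zou, ``An alternating manifold proximal gradient method for sparse PCA and sparse CCA,'' arXiv:1903.11576, 2019.

\bibitem{BAC} N.~Boumal, P.-A. Absil, and C.~Cartis, ``Global rates of convergence for nonconvex optimization on manifolds,'' \emph{IMA J. Numer. Anal.}, vol.~39, no.~1, pp.~1--33, 2019.

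\bibitem{YZS} W.~H. Yang, L.-H. Zhang, and R.~Song, ``Optimality conditions for the nonlinear programming problems on Riemannian manifolds,'' \emph{Pacific J. Optim.}, vol.~10, no.~2, pp.~415--434, 2014.

\bibitem{GLZ} S.~Ghadimi, G.~Lan, and H.~Zhang, ``Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization,'' \emph{Math. Program.}, vol.~155, pp.~267--305, 2016. arXiv:1308.6594.

\bibitem{Beck} A.~Beck, \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, pp.~459--494, 2014.

\bibitem{Pauwels} E.~Pauwels, ``A note on stationarity in constrained optimization,'' arXiv:2402.09831, 2024.

\bibitem{PV} L.~Peng and R.~Vidal, ``Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples,'' arXiv:2305.14744, 2023.

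\bibitem{LBNL} Y.~Li, L.~Balzano, D.~Needell, and H.~Lyu, ``Convergence and complexity guarantee for inexact first-order Riemannian optimization algorithms,'' in \emph{Proc. ICML}, PMLR 235, 2024. arXiv:2405.03073.

\bibitem{Bertsekas} D.~P. Bertsekas, ``Incremental gradient, subgradient, and proximal methods for convex optimization: A survey,'' arXiv:1507.01030, 2015.

\bibitem{ET} I.~Ekeland and R.~Temam, \emph{Convex Analysis and Variational Problems}. North-Holland, 1976.

\bibitem{Nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
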